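# Learning Ensembles under the Edit-Distance with Bounded Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to combine $p$ black-box predictors, each emitting one symbol at each of $l$ positions, when the loss is the edit-distance. The benchmark is the best of the $p^l$ *path experts* obtained by choosing one predictor per position.

Our main result is an on-line approximation scheme for adversarial data. Up to a term of order $\sqrt T$, its loss is at most $1+\epsilon$ times that of the best path expert, whose alignments must stay within distance $B$ of the diagonal. The number of errors is unrestricted. The running time and the coefficient of $\sqrt T$ are quasi-polynomial when $B/\epsilon$ is polylogarithmic. A second algorithm has factor exactly one for every bounded, efficiently computable loss, provided that the path expert is always within $r$ edits of the target. It runs in polynomial time for fixed $r$.

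Both algorithms choose their path after seeing the input. In contrast, approximating the best fixed path within $l^{1-\eta}$ is NP-hard, already for $B=1$ and $r=2$.

## 1. Introduction

Ensemble methods improve accuracy by combining several predictors. When the outputs are sequences, as in pronunciation modeling, each predictor may be reliable on a different part of the output. Cortes, Kuznetsov & Mohri (2014) formalized this situation using path experts, which select one predictor for each position. They gave efficient algorithms that compete with all path experts when the loss is a sum over positions.

The usual measure of quality for such tasks is the edit-distance, which is not such a sum. Cortes et al. trained with the Hamming loss, evaluated with the edit-distance, and asked for algorithms and guarantees specific to the latter. Hamming training guarantees only a factor $l$, since two edits can displace an entire string.

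Cortes, Kuznetsov, Mohri & Warmuth (2015) later gave algorithms for rational and tropical losses. The edit-distance is tropical, and their polynomial time bound concerns the rational case only. Cortes et al. (2019) gave efficient algorithms for $n$-gram count gains, which become additive on a larger graph.

Other standard approaches do not settle the question. Exact minimization contains the NP-hard median string problem (de la Higuera & Casacuberta, 2000). Cutting the strings into fixed blocks introduces an error at every cut, which overwhelms the loss of an accurate expert. Approximation algorithms for the edit-distance (Andoni et al., 2010; Mao & Rubinstein, 2026) compare two given strings. We know of no earlier multiplicative approximation scheme for the learning problem that avoids exponential time, even for alignments of constant drift.

We prove three results.

* **An approximation scheme** (Theorem 5). We achieve factor $1+\epsilon$ against the best path expert charged for alignments of drift at most $B$. The time and the regret coefficient are $\exp(O(B^2\epsilon^{-2}\log^4(lp)))$. The targets must have length within $B$ of $l$ and are otherwise arbitrary.
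* **Factor one in polynomial time** (Theorem 9). Against path experts that are always within $r$ edits of the target, we achieve regret $(lp)^{O(r)}\sqrt T$ for any efficiently computable loss with values in $[0,1]$.
* **Hardness for fixed paths** (Theorem 10 and Corollary 11). Unless NP has randomized quasi-polynomial algorithms, no quasi-polynomial learner that selects its path before seeing the input achieves factor $l^{1-\eta}$, even for $B=1$ and $r=2$.

The path-expert algorithms cited above sample from weights fixed before the input is seen, so the last result applies to them. Letting the path depend on the input lowers the achievable factor from nearly $l$ to $1+\epsilon$.

Our main prediction rule interpolates between the two rules of Cortes et al. (2014), sampling and majority vote. It samples at positions where the vote is not yet decisive, conditions on the outcome, and votes on the rest. If a long run of samples fails to settle an interval, then the samples very likely certify that the interval contains many errors. Those errors pay for cutting it in two.

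Several ingredients come from earlier work. We use the relaxation of Sherali & Adams (1990) and rounding by conditioning (Barak et al., 2011; Raghavendra & Tan, 2012). Relaxations were used for improper on-line learning by Hazan et al. (2012) and Christiano (2014). The pairing of majority votes with short certificates goes back to query learning (Hegedűs, 1995). Our certificates rest on the monotonicity of edit-distance tables along diagonals (Ukkonen, 1985).

Section 2 describes the scenario. Section 3 presents the approximation scheme and its batch guarantee, Section 4 the exact algorithm, and Section 5 the hardness result.

## 2. Learning scenario

Let $l,p\ge2$. The learner has access to experts $h_1,\dots,h_p\colon\mathcal X\to\Sigma^l$. Each $z\in[p]^l$ defines a path expert
$$\mathsf h_z(x)=h^1_{z_1}(x)\cdots h^l_{z_l}(x).$$
We write $\Sigma_k(x)=\{h^k_j(x):j\in[p]\}$ for the symbols offered at position $k$, and $\mathcal Y(x)=\prod_k\Sigma_k(x)$.

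Every position carries exactly one symbol. Empty outputs are not allowed, and any padding counts as an ordinary symbol. An acyclic expert graph whose paths all have $l$ edges is covered by introducing one expert per edge.

At round $t\in[T]$, the learner sees $x_t$, predicts a string $\widehat w_t$, and then receives the target $y_t\in\Sigma^*$. The sequence $(x_t,y_t)$ is arbitrary, and $T$ is known.

Let $\mathrm{ed}$ denote the edit-distance with unit costs. An alignment of $w\in\Sigma^l$ with $y$ is a monotone grid path from $(0,0)$ to $(l,|y|)$. Its *drift* is the largest value of $|j-k|$ over its points $(k,j)$. For an integer $B\in[1,l]$, let $\mathrm{ed}_B(w,y)$ be the least cost of an alignment of drift at most $B$. This is the usual banded edit-distance.

We have $\mathrm{ed}_B=\mathrm{ed}$ whenever some optimal alignment has drift at most $B$. This holds if $\mathrm{ed}\le B$. It also allows any number of substitutions, and any number of insertions and deletions that remain balanced to within $B$.

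Throughout Section 3, we assume $\big||y|-l\big|\le B$. This is exactly the condition for $\mathrm{ed}_B$ to be finite, and it gives $\mathrm{ed}_B\le2l$.

## 3. Conditional voting approach

We first establish three properties of banded alignments. We then define the prediction rule, analyze it on one example, and derive on-line and batch guarantees.

### 3.1. Banded alignments

Fix $x$ and $y$. For $w\in\Sigma^l$, consider the graph with vertices $(k,s)$, where $0\le k\le l$ is the *column* and $|s|\le B$ is the *diagonal*. The vertex $(k,s)$ means that $k$ symbols of $w$ and $k+s$ symbols of $y$ have been read. The edges are:

* $(k-1,s)\to(k,s)$, of cost $0$ if $1\le k+s\le|y|$ and $w_k=y_{k+s}$, and of cost $1$ otherwise;
* $(k-1,s)\to(k,s-1)$, of cost $1$;
* $(k,s)\to(k,s+1)$ and $(k,s)\to(k,s-1)$, each of cost $1$.

The last edge moves backward in $y$. We include it so that paths can be joined within a column.

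For an interval $I=[a,b]\subseteq[l]$, let $d_I(w)$ be the least cost of a path from column $a-1$ to column $b$. The path must start at $(0,0)$ if $a=1$, and must end at $(l,|y|-l)$ if $b=l$. Its endpoints are otherwise free. The value depends only on the restriction of $w$ to $I$. We write $d=d_{[1,l]}$.

**Lemma 1.** *For every $w$, we have $\mathrm{ed}(w,y)\le d(w)\le\mathrm{ed}_B(w,y)$. If $I_1,\dots,I_q$ are disjoint intervals, then $\sum_i d_{I_i}(w)\le d(w)$. If they partition $[l]$, then also*
$$d(w)\le\sum_i d_{I_i}(w)+2B(q-1).$$

*Proof.* Every alignment of drift at most $B$ is a path of the graph, so $d\le\mathrm{ed}_B$.

Assign to $(k,s)$ the potential $\mathrm{ed}(w_1\cdots w_k,\,y_1\cdots y_j)$, where $j$ is $k+s$ clipped to $[0,|y|]$. Along any edge, the potential increases by at most the cost of the edge. Hence $\mathrm{ed}\le d$.

Next take an optimal path for $d(w)$. Associate to $[a,b]$ its portion from the edge entering column $a$ through the edge entering column $b$. Extend this portion to the start of the path if $a=1$, and to its end if $b=l$. Disjoint intervals receive edge-disjoint portions, which proves the second claim.

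For the last claim, join optimal paths of consecutive intervals using at most $2B$ edges in their common column. ∎

**Lemma 2.** *For any interval $I$ and integer $K\ge1$, at most $N=(2B+1)(8lp)^K$ strings $u\in\prod_{k\in I}\Sigma_k(x)$ satisfy $d_I(u)<K$.*

*Proof.* Record the starting diagonal of an optimal path and the sequence of its unit-cost edges. For each such edge, record its column, its type, and the symbol of $u$ that it reads, if any. There are at most $(l+1)\cdot4\cdot p\le8lp$ choices per edge, and fewer than $K$ edges. All other edges keep the diagonal and read the corresponding symbol of $y$. The record therefore determines $u$. ∎

The next lemma shows that the cost of a string can be lowered only by changing it at a small number of critical positions.

**Lemma 3.** *For any interval $I$ and string $u$ on $I$, one can compute in polynomial time a set $S\subseteq I$ with $|S|\le(2B+1)\,d_I(u)$ such that, for every $w$,*
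$$d_I(w)\ge d_I(u)-\sum_{k\in S}\mathbf 1_{w_k\ne u_k}.\tag{1}$$

*Proof.* Let $I=[a,b]$. For $a-1\le k\le b$, let $F^w_k(s)$ be the least cost of reaching $(k,s)$ from an allowed starting vertex. Let $c_k(s',s;\sigma)$ be the least cost of going from $(k-1,s')$ to $(k,s)$ when $w_k=\sigma$. Then
$$F^w_k(s)=\min_{s'}\big[F^w_{k-1}(s')+c_k(s',s;w_k)\big].$$
The quantity $c_k(s',s;\sigma)$ is at least $|s-s'|$, and changing $\sigma$ changes it by at most one. The edges within a column make $F^w_{k-1}$ $1$-Lipschitz. It follows that
$$F^w_k\ge F^w_{k-1}\quad\text{for every }w.\tag{2}$$

Put $c=d_I(u)$ and $f_k=\min(F^u_k,c)$, and define $S=\{k\in I:f_k\ne f_{k-1}\}$. Each of the $2B+1$ coordinates of $f_k$ is an integer in $[0,c]$ and is non-decreasing in $k$. Thus $|S|\le(2B+1)c$.

Let $e_k$ count the positions $k'\le k$ of $S$ at which $w$ and $u$ differ. We show by induction that $F^w_k\ge f_k-e_k$. This holds for $k=a-1$, where $F^w_k$ does not depend on $w$. For $k\notin S$, the induction step follows from (2). For $k\in S$,
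$$F^w_k(s)\ge\min_{s'}\big[f_{k-1}(s')+c_k(s',s;u_k)\big]-e_k\ge\min\big(F^u_k(s),c\big)-e_k.$$
At every allowed final vertex we have $F^u_b\ge c$, and hence $f_b=c$. This proves (1). ∎

### 3.2. Local distributions and prediction rule

A *partial path* $\alpha$ assigns expert indices to at most $R$ positions. Let $n\le(lp+1)^R$ be the number of partial paths. We denote by $\mathcal P_R\subseteq[0,1]^n$ the polytope of vectors $\mu$ satisfying $\mu(\emptyset)=1$ and
$$\mu(\alpha)=\sum_{j=1}^p\mu(\alpha\cup\{k\mapsto j\})$$
whenever $|\alpha|<R$ and $k$ is unassigned in $\alpha$. Each path expert gives a point $\phi(z)\in\mathcal P_R$, whose coordinate $\alpha$ indicates whether $z$ extends $\alpha$. A general point of $\mathcal P_R$ need not come from any distribution over path experts.

Given $x$, a *pattern* $\beta$ assigns offered symbols to at most $R$ positions. There are at most $n$ patterns. Let $\psi(w)$ be the vector indicating which patterns $w$ extends. Each partial path produces one pattern on input $x$. Summing the coordinates that produce the same pattern defines a linear map $A_x$ with
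$$A_x\phi(z)=\psi(\mathsf h_z(x)).\tag{3}$$

The vector $\mu_x=A_x\mu$ satisfies the same marginalization identities as $\mu$. Thus, if $|\beta|<R$ and $\mu_x(\beta)>0$, then
$$\mu_x(k\mapsto\sigma\mid\beta)=\frac{\mu_x(\beta\cup\{k\mapsto\sigma\})}{\mu_x(\beta)}$$
is a distribution over $\sigma\in\Sigma_k(x)$. When $\beta$ already assigns $k$, it is the point mass at $\beta(k)$. We call $k$ *undecided* given $\beta$ if every symbol has conditional probability less than $1-\delta$.

For $\epsilon\in(0,1]$, set
$$\theta=\frac\epsilon6,\qquad\lambda=\lceil\log_2l\rceil,\qquad\delta=\frac\theta{2B+1},\qquad K=\Big\lceil\frac{2B\lambda}\theta\Big\rceil,$$
$$D=\Big\lceil\frac1\delta\ln\frac{2BlN}{\theta\delta}\Big\rceil,\qquad R=(\lambda+1)D+1,$$
with $N$ as in Lemma 2. Then $R=O(B^2\epsilon^{-2}\log^3(lp))$, and so
$$n=\exp\big(O(B^2\epsilon^{-2}\log^4(lp))\big).\tag{4}$$

> **Algorithm 1.** $\mathrm{Vote}(I,\beta)$, given $\mu$ and $x$.
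>
> 1. While $I$ has an undecided position and this call has made fewer than $D$ draws: take the leftmost undecided $k\in I$, draw $\sigma$ from $\mu_x(k\mapsto\cdot\mid\beta)$, and add $k\mapsto\sigma$ to $\beta$.
> 2. If $I$ has no undecided position, return the string $u_{I,\beta}$ of conditionally most likely symbols on $I$.
> 3. Otherwise, *split* $I$ into halves $I'$ and $I''$. Run $\mathrm{Vote}(I',\beta)$ and $\mathrm{Vote}(I'',\beta)$ independently, each with its own copy of $\beta$, and concatenate the results.

The prediction is $\widehat w=\mathrm{Vote}([1,l],\emptyset)$. A singleton never splits, so splits occur only at depths $0,\dots,\lambda-1$. Hence $|\beta|\le R-1$ throughout, and all conditional probabilities are defined. The prediction lies in $\mathcal Y(x)$ and retains every symbol that was drawn.

### 3.3. On-line algorithm

The following proposition is the main step. It bounds the loss of the prediction by a linear function that underestimates the loss of every path expert.

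**Proposition 4.** *Given $\mu\in\mathcal P_R$, $x$ and $y$, one can compute in polynomial time a vector $g\in\mathbb R^n$ with $\|g\|_2\le8l^2n^{3/2}$ such that*
$$\langle g,\phi(z)\rangle\le\mathrm{ed}_B(\mathsf h_z(x),y)\quad\text{for all }z,\tag{5}$$
$$\mathbb E[\mathrm{ed}(\widehat w,y)]\le(1+\epsilon)\langle g,\mu\rangle.\tag{6}$$

*Proof.* Call $(I,\beta)$ *terminal* if, with positive probability, the call on $I$ returns in Step 2 with pattern $\beta$. Let $\mathcal T$ be the set of terminal pairs. The recursion tree has fewer than $2l$ intervals. Thus $|\mathcal T|\le2ln$, and $\mathcal T$ can be enumerated in polynomial time.

Along the branch leading to $I$, the algorithm is determined by the symbols drawn. A terminal pair $(I,\beta)$ therefore arises from a unique sequence of draws on that branch. The conditional probabilities of these draws telescope, so the pair occurs with probability $\mu_x(\beta)$.

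*Definition of $g$.* Let $S_{I,\beta}$ be the set given by Lemma 3 for $u_{I,\beta}$, and define
$$\Lambda(w)=\sum_{(I,\beta)\in\mathcal T}\mathbf 1_{w\text{ extends }\beta}\Big(d_I(u_{I,\beta})-\sum_{k\in S_{I,\beta}}\big(1-\mathbf 1_{w_k=(u_{I,\beta})_k}\big)\Big).$$
Expanding the products gives $\Lambda(w)=\langle\mathbf c,\psi(w)\rangle$ for a vector $\mathbf c$. Set $g=A_x^\top\mathbf c$.

Each terminal pair contributes at most $d_I(u_{I,\beta})+2|S_{I,\beta}|\le4l$ to $\|\mathbf c\|_1$. Each coordinate of $g$ equals a coordinate of $\mathbf c$, and so has absolute value at most $8l^2n$. This gives the norm bound.

*Proof of (5).* Fix $w\in\mathcal Y(x)$. Run the algorithm with each draw replaced by the corresponding symbol of $w$, stopping any branch that reaches a pattern of probability zero. Every terminal pair whose pattern is extended by $w$ occurs in this single run. The intervals of these pairs are therefore disjoint. Lemmas 3 and 1 give
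$$\Lambda(w)\le d(w)\le\mathrm{ed}_B(w,y),$$
and (5) follows from (3).

*The cost of voting.* In the actual random run, let $Z$ be the sum of $d_I(\widehat w)$ over the intervals that return in Step 2. For a terminal pair, each voted symbol has conditional probability at least $1-\delta$. Hence
$$\langle g,\mu\rangle=\langle\mathbf c,\mu_x\rangle\ge\sum_{(I,\beta)\in\mathcal T}\mu_x(\beta)\big(d_I(u_{I,\beta})-\delta|S_{I,\beta}|\big)\ge(1-\theta)\,\mathbb E[Z].\tag{7}$$

*The cost of splitting.* A call that splits has made exactly $D$ draws. Call the split *cheap* if these draws agree with some $u\in\prod_{k\in I}\Sigma_k(x)$ satisfying $d_I(u)<K$. Let $X$ be the number of cheap splits.

Condition on the pattern with which a call begins. Each possible sequence of $D$ draws has probability at most $(1-\delta)^D$, because draws are made only at undecided positions. Each string $u$ agrees with at most one such sequence. By Lemma 2, the call ends in a cheap split with probability at most $Ne^{-\delta D}$. Fewer than $l$ intervals can split, so
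$$2B\,\mathbb E[X]\le2BlNe^{-\delta D}\le\theta\delta.$$

If no position is undecided at the start, then $X=0$. Otherwise, the first draw is retained in $\widehat w$ and takes each value with probability less than $1-\delta$. In that case $\Pr[\widehat w\ne y]\ge\delta$, and so $\mathbb E[d(\widehat w)]\ge\delta$. In both cases,
$$2B\,\mathbb E[X]\le\theta\,\mathbb E[d(\widehat w)].\tag{8}$$

If a split of $I$ is not cheap, then $d_I(\widehat w)\ge K$, since $\widehat w$ retains the draws. Intervals at the same depth are disjoint. By Lemma 1, there are at most $\lambda\,d(\widehat w)/K$ such splits in total.

The intervals returning in Step 2 partition $[l]$, and their number exceeds the number of splits by one. Applying Lemma 1 again,
$$d(\widehat w)\le Z+2B\Big(\frac{\lambda\,d(\widehat w)}K+X\Big)\le Z+\theta\,d(\widehat w)+2BX.$$
Together with (8), this gives $\mathbb E[Z]\ge(1-2\theta)\,\mathbb E[d(\widehat w)]$. By (7),
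$$\langle g,\mu\rangle\ge(1-3\theta)\,\mathbb E[d(\widehat w)]\ge(1-\epsilon/2)\,\mathbb E[\mathrm{ed}(\widehat w,y)].$$
Since $(1-\epsilon/2)^{-1}\le1+\epsilon$, this proves (6). ∎

The prediction rule does not use $y$. The target is needed only to compute $g$, which is used in the update.

> **Algorithm 2.** On-line conditional voting.
>
> Take any $\mu_1\in\mathcal P_R$ and set $\tau=1/(8l^2n\lceil\sqrt T\rceil)$. For $t=1,\dots,T$:
>
> 1. Predict $\widehat w_t$ using Algorithm 1 with $\mu_t$ and $x_t$.
> 2. Receive $y_t$ and compute $g_t$ by Proposition 4.
> 3. Let $\mu_{t+1}$ be the Euclidean projection of $\mu_t-\tau g_t$ onto $\mathcal P_R$.

**Theorem 5.** *Let $1\le B\le l$ and $\epsilon\in(0,1]$, and let $n$ be as in (4). For every sequence of examples with $\big||y_t|-l\big|\le B$, Algorithm 2 runs in time polynomial in $n$ and $T$, and*
$$\sum_{t=1}^T\mathbb E[\mathrm{ed}(\widehat w_t,y_t)]\le(1+\epsilon)\min_z\sum_{t=1}^T\mathrm{ed}_B(\mathsf h_z(x_t),y_t)+32\,l^2n^2\sqrt T.$$

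*Proof.* We follow the analysis of projected gradient descent (Zinkevich, 2003). For any $z$,
$$\|\mu_{t+1}-\phi(z)\|^2\le\|\mu_t-\phi(z)\|^2-2\tau\langle g_t,\mu_t-\phi(z)\rangle+\tau^2\|g_t\|^2.$$
Summing over $t$ and using $\|\mu_1-\phi(z)\|^2\le n$ gives
$$\sum_t\langle g_t,\mu_t-\phi(z)\rangle\le\frac n{2\tau}+32\,\tau Tl^4n^3\le16\,l^2n^2\sqrt T.$$
Now apply (6) and (5), and use $1+\epsilon\le2$. Each projection is a convex quadratic program of polynomial size, which gives the running time. ∎

If a best path expert has optimal alignments of drift at most $B$, the minimum in Theorem 5 is the unrestricted edit-distance optimum. For fixed $\epsilon$ and $p=l^{O(1)}$, the quantity $n$ is quasi-polynomial for polylogarithmic $B$. It remains $\exp(l^{1-\Omega(1)})$ for $B\le l^{1/2-\Omega(1)}$.

### 3.4. Batch learning guarantees

Let $\mathcal H_{\mathrm{CVote}}$ be the randomized hypothesis that draws $t$ uniformly from $[T]$ and applies Algorithm 1 with $\mu_t$.

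**Corollary 6.** *Suppose that the examples are drawn i.i.d. from a distribution under which $\big||y|-l\big|\le B$. For any $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
$$\mathbb E[\mathrm{ed}(\mathcal H_{\mathrm{CVote}}(x),y)]\le(1+\epsilon)\min_z\mathbb E[\mathrm{ed}_B(\mathsf h_z(x),y)]+\frac{32\,l^2n^2}{\sqrt T}+6l\sqrt{\frac{\ln(2/\gamma)}T}.$$

*Proof.* The vector $\mu_t$ is determined by the first $t-1$ examples. Its risk minus its expected loss on $(x_t,y_t)$ is therefore a martingale difference bounded by $2l$. By Azuma's inequality, the average of these differences is at most $2l\sqrt{2\ln(2/\gamma)/T}$, except with probability $\gamma/2$.

By Hoeffding's inequality, the empirical loss of a minimizing $z$ exceeds its expectation by at most $2l\sqrt{\ln(2/\gamma)/(2T)}$, except with probability $\gamma/2$. Combining both bounds with Theorem 5 proves the result. ∎

## 4. Interpolation approach

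In this section, we obtain factor one and polynomial time under a stronger assumption on the benchmark. For an integer $r\ge1$, call a path expert *$r$-accurate* if $\mathrm{ed}(\mathsf h_z(x_t),y_t)\le r$ for all $t$.

The loss $L(w,y)$ can now be any polynomial-time computable function with rational values in $[0,M]$. It need not decompose in any way. We keep the notation $\phi,\psi,A_x$, now with $R=16r+1$, so that $n=(lp)^{O(r)}$.

### 4.1. Interpolation on edit-distance balls

Let $U(x,y)=\{w\in\mathcal Y(x):\mathrm{ed}(w,y)\le r\}$. This set can be listed in time $(lp)^{O(r)}$ by applying edits to $y$. The next proof bounds its VC-dimension and then uses the degree reduction of Smolensky (1997).

**Lemma 7.** *Every real function on $U(x,y)$ is a linear combination of indicators of patterns of size at most $8r$. In particular, the vectors $\psi(w)$, $w\in U(x,y)$, are linearly independent.*

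*Proof.* Put $q=8r$. Fix positions $k_1<\dots<k_q$ and symbols $\sigma_1,\dots,\sigma_q$, and let $X_i(w)=\mathbf 1_{w_{k_i}=\sigma_i}$. We count the values of $(X_1,\dots,X_q)$ on $U(x,y)$.

Describe each edit of an optimal alignment by a token:

* for a substitution or deletion at $k_i$, record $i$, the type and the bit $X_i$;
* for any other insertion or deletion preceding $k_q$, record its type and the index of the next marked position;
* for all remaining edits, use a null token.

Pad with null tokens to obtain exactly $r$ tokens, out of $6q+1$ kinds. Their multiset determines every $X_i$. Indeed, an unedited position $k_i$ is matched to a symbol of $y$ whose index is determined by the preceding insertions and deletions. The number of values is thus at most
$$\binom{6q+r}r\le(49e)^r<2^q.$$

Some $b\in\{0,1\}^q$ is therefore missed, and
$$\prod_{b_i=1}X_i\prod_{b_i=0}(1-X_i)=0\quad\text{on }U(x,y).$$
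This identity expresses $X_1\cdots X_q$ through indicators of smaller patterns. Repeating the substitution reduces the indicator of any single string to patterns of size less than $q$. ∎

The next lemma uses the classical method of moment matrices, which goes back to Prony (see Laurent, 2009). What matters here is that the procedure does not need $y$.

**Lemma 8.** *There is a polynomial-time procedure, taking $x$ and a vector $\mathbf a$ as input, with the following property. If $\mathbf a=\sum_{w\in W}\nu(w)\psi(w)$, where $W\subseteq U(x,y)$ for some $y$ and all $\nu(w)$ are non-zero, then the procedure returns $W$.*

*Proof.* If $\mathbf a=0$, return $\emptyset$. Otherwise, let $\Phi$ be the indicator matrix with rows indexed by $W$ and columns indexed by patterns of size at most $8r$. By Lemma 7, it has full row rank. Let $E_{k,\sigma}$ be the diagonal matrix with entries $\mathbf 1_{w_k=\sigma}$, and define
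$$H=\Phi^\top\mathrm{diag}(\nu)\,\Phi,\qquad H_{k,\sigma}=\Phi^\top\mathrm{diag}(\nu)\,E_{k,\sigma}\Phi.$$
Each entry of these matrices is either zero, because the patterns involved conflict, or a known coordinate of $\mathbf a$. The procedure can therefore form them.

Since $\Phi^\top\mathrm{diag}(\nu)$ is injective, the columns of $H$ and of $\Phi$ satisfy the same linear relations. Choose a column basis $J$ of $H$. The corresponding submatrix $\Phi_J$ is square and invertible, and
$$P_{k,\sigma}:=H[J,J]^{-1}H_{k,\sigma}[J,J]=\Phi_J^{-1}E_{k,\sigma}\Phi_J.$$
Consequently, $P_{1,\sigma_1}\cdots P_{k,\sigma_k}\ne0$ exactly when some string of $W$ begins with $\sigma_1\cdots\sigma_k$.

List $W$ by extending prefixes one position at a time. Report failure if more than $|J|$ prefixes of one length are found. This keeps the running time polynomial on all inputs. ∎

### 4.2. On-line algorithm

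The algorithm maintains a subspace $V\subseteq\mathbb R^n$ containing $\phi(z)$ for every $r$-accurate $z$. It uses $V$ to list candidate outputs. It chooses among them by a Newton-type update (Hazan et al., 2007) with a feasible set that changes at each round, as in Luo et al. (2016).

> **Algorithm 3.** On-line interpolation.
>
> Set $V=\mathbb R^n$, $v=0$, $\Gamma=\mathrm{Id}$ and $\tau=1/(M\lceil\sqrt T\rceil)$. For $t=1,\dots,T$:
>
> 1. Apply Lemma 8 to $A_{x_t}b$ for each $b$ in a basis of $V$. Let $W$ be the union of the lists, and let $C=\{u\in V:A_{x_t}u\in\mathrm{conv}\,\psi(W)\}$.
> 2. If the procedure fails or $C$ is empty, predict $h_1(x_t)$. Otherwise, let $v'$ be the projection of $v$ onto $C$ in the norm $\|u\|_\Gamma=\sqrt{u^\top\Gamma u}$. Write $A_{x_t}v'=\sum_{w\in W}\nu(w)\psi(w)$ with $\nu$ a distribution, and predict $\widehat w_t\sim\nu$.
> 3. Receive $y_t$ and let $U=U(x_t,y_t)$. Replace $V$ by $\{u\in V:A_{x_t}u\in\mathrm{span}\,\psi(U)\}$.
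> 4. If $V$ did not change and $v'$ is defined, find a basic solution $\mathbf c$ of the equations $\langle\mathbf c,\psi(w)\rangle=L(w,y_t)$, $w\in U$. Set $g=A_{x_t}^\top\mathbf c$, then $\Gamma\leftarrow\Gamma+\tau^2gg^\top$, and then $v\leftarrow v'-\tau\Gamma^{-1}g$.

**Theorem 9.** *Algorithm 3 runs in time polynomial in $n=(lp)^{O(r)}$ and $T$. For every $r$-accurate path expert $z$,*
$$\sum_{t=1}^T\mathbb E[L(\widehat w_t,y_t)]\le\sum_{t=1}^TL(\mathsf h_z(x_t),y_t)+O(Mn^3\sqrt T).$$

*Proof.* By (3), $\phi(z)$ is never removed from $V$. The dimension of $V$ drops in at most $n$ rounds, which contribute at most $Mn$ to the regret. In these rounds, $v$ and $\Gamma$ do not change.

Consider any other round. Then $A_{x_t}V\subseteq\mathrm{span}\,\psi(U)$. By Lemma 8, Step 1 succeeds, with $W\subseteq U$ and $A_{x_t}V\subseteq\mathrm{span}\,\psi(W)$. In particular, $\psi(\mathsf h_z(x_t))\in\mathrm{span}\,\psi(W)$.

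Since $\mathsf h_z(x_t)\in U$, the independence in Lemma 7 forces $\mathsf h_z(x_t)\in W$. Hence $\phi(z)\in C$. Lemma 7 also shows that the system in Step 4 is solvable. The regret of the round is exactly
$$\rho=\langle g,v'-\phi(z)\rangle\in[-M,M].$$

Write $v_+$ and $\Gamma_+$ for the updated values. Expanding the square gives
$$\|v_+-\phi(z)\|_{\Gamma_+}^2=\|v'-\phi(z)\|_\Gamma^2+\tau^2\rho^2-2\tau\rho+\tau^2g^\top\Gamma_+^{-1}g.$$
The projection ensures that $\|v'-\phi(z)\|_\Gamma\le\|v-\phi(z)\|_\Gamma$. The last term equals $1-\det\Gamma/\det\Gamma_+$, which is at most $\ln(\det\Gamma_+/\det\Gamma)$. Summing over these rounds, and using $\|\phi(z)\|_2^2\le n$ and $\tau^2M^2T\le1$, we obtain
$$2\tau\sum\rho\le n+1+\ln\det\Gamma_{\mathrm{final}}.$$

A basic solution $\mathbf c$ solves a non-singular system with $0/1$ coefficients and order at most $n$. By Cramer's rule, its entries are at most $Mn^n$ in absolute value. Thus $\|g\|_2^2\le M^2n^{2n+1}$, and every eigenvalue of $\Gamma_{\mathrm{final}}$ is at most $1+n^{2n+1}$. It follows that $\ln\det\Gamma_{\mathrm{final}}=O(n^2\log n)$, which proves the regret bound.

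All steps consist of listing $U$, rational linear algebra and convex quadratic programming, so the running time is polynomial. ∎

For the edit-distance itself, one can take $M=l+r$, since the existence of an $r$-accurate path expert implies $|y_t|\le l+r$.

## 5. Hardness of selecting a path expert

When $|y|=l$, the Hamming distance lies between $\mathrm{ed}$ and $l\cdot\mathrm{ed}$. Learning with the Hamming loss therefore achieves factor $l$. We now show that this is essentially optimal for efficient learners that select their path before seeing the input.

**Theorem 10.** *Fix $\eta\in(0,1)$. Given a sample with $p=3$, $|\Sigma|=3$ and targets of length $l$, it is NP-hard to distinguish between the following cases:*

1. *some path expert has $\mathrm{ed}_1\le2$ on every example;*
2. *every path expert has average edit-distance at least $l^{1-\eta}$.*

*Proof.* We reduce from positive one-in-three satisfiability (Schaefer, 1978). Each clause lists three variables, exactly one of which must be true. Call the variables and clauses *objects*, and let $q$ be their number.

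The strings consist of $Q$ segments of length $2q$, so $l=2qQ$. In every segment, each object owns two adjacent positions, with offsets $0$ and $1$. The objects appear in the same order in all segments.

There is one example for each clause $C$ and index $j\in[3]$. Let $v$ be the $j$th variable of $C$. In this example, and in every segment:

* expert $i$ outputs $\mathtt a$ at offset $\mathbf 1_{i=j}$ of $C$, and $\mathtt b$ at offset $\mathbf 1_{i=1}$ of $v$;
* the target has $\mathtt a$ at offset $0$ of $C$, and $\mathtt b$ at offset $0$ of $v$;
* all other symbols are $\mathtt 0$.

Suppose that the instance is satisfiable. At the positions of a variable, use expert $1$ if it is true and expert $2$ otherwise. At the positions of a clause, use the index of its true variable. In each example, the two markers then have the same offset. The output is either the target or the target shifted right by one position. Hence $\mathrm{ed}_1\le2$.

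Suppose that the instance is unsatisfiable. Fix a path expert and a segment, and label each object with the expert used at its offset $0$. Some example $(C,j)$ must satisfy
$$\mathbf 1_{\mathrm{label}(C)=j}\ne\mathbf 1_{\mathrm{label}(v)=1},$$
since otherwise the variables labeled $1$ would form a solution. On this example, exactly one of the two markers appears at its offset $0$ in the segment.

Such a segment is not a substring of the target. Indeed, every substring of length $2q$ is a rotation of the target's segment. One marker in its original place forces the rotation to be trivial, which puts the other marker in its original place too.

In any alignment, a segment that is not a substring of the target must contain an edit. Summing over segments, the total edit-distance over all examples is at least $Q$. There are at most $3q$ examples, so the average is at least $Q/(3q)=l/(6q^2)$. Choose $Q$, polynomial in $q$, such that $l^\eta\ge6q^2$. ∎

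**Corollary 11.** *Fix $\eta\in(0,1)$. Suppose that an on-line learner selects a path expert, possibly at random, before seeing $x_t$, and guarantees*
$$\sum_t\mathbb E[\mathrm{ed}(\widehat w_t,y_t)]\le l^{1-\eta}\min_z\sum_t\mathrm{ed}_1(\mathsf h_z(x_t),y_t)+\kappa\sqrt T$$
*in time polynomial in $\kappa$, $lp$ and $T$. If $\kappa$ is quasi-polynomial in $lp$, then NP has randomized quasi-polynomial algorithms. If $\kappa$ is polynomial in $lp$, then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Apply Theorem 10 with $\eta/2$. Run the learner on $T=\lceil\kappa^2\rceil$ examples drawn independently and uniformly from the sample. Each selected path is independent of the example on which it is used.

In the first case of Theorem 10, the mean sample loss of the selected paths has expectation at most $2l^{1-\eta}+1$. By Markov's inequality, with probability at least $1/2$, one of them has sample loss at most $4l^{1-\eta}+2$. For large $l$, this is less than $l^{1-\eta/2}$. In the second case, no such path exists. Evaluating the selected paths therefore distinguishes the two cases with one-sided error. ∎

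## 6. Conclusion

We gave an approximation scheme for competing with path experts under the edit-distance when their alignments have bounded drift. We also gave a polynomial-time no-regret algorithm for arbitrary bounded losses when a path expert always stays within a fixed number of edits of the target. Both algorithms apply to instances on which no efficient learner can find even a crudely approximate path expert, unless NP is easy.

These results answer the question of Cortes et al. (2014) only under the stated restrictions. They do not cover experts with empty outputs, and for unrestricted drift they do not improve on exponential time. Their regret coefficients are as large as their running times, so they should be read as complexity results. It remains open whether Theorem 5 holds with polynomial time for fixed $B$ and $\epsilon$, and whether its sample size can be made polynomial.
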